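# Sharp Conditions and Limit Probabilities for Exact Linear Relaxations in Ordered Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the standard linear relaxation of the discrete ordered median problem, with $m$ points and $p$ centers, has an integral optimal solution. Blanco, Laborda and Martínez-Antón showed that this cannot happen on instances with distinct distances if the first weight exceeds the sum of the others. We replace their condition by a necessary and sufficient one, for all $m$ and $p$. For example, the $k$-sum problem with $k\le m-p$ can be recovered on points in general position if and only if $k\ge 3p$. We then determine how often recovery occurs. For random points in separated clusters, its probability converges to an explicit ratio of determinants, which equals one only for asymptotically constant weights. For uniform balls in $\mathbb R^n$ and $k=\lceil\tau m\rceil$, the limit is $(1-(1-\tau)^{1-1/n})^{np}$. In that model we also prove a precise form of their conjecture that problems closer to the $p$-median have tighter relaxations.

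## 1. Introduction

Linear programming (LP) relaxations are the starting point of most exact methods in discrete optimization. Sometimes the relaxation already has an integral optimum, and no branching is needed. This event is called *integrality recovery*. Conditions that guarantee it help to explain why some hard problems are easy on structured data.

Location science is a natural setting for this question. The discrete ordered median problem (DOMP) sorts the distances from the users to their facilities and weights them by rank. It contains the $p$-median, $p$-center, $k$-sum and centdian problems. All of them share the same location and allocation constraints, yet their relaxations behave very differently.

In this work we answer two questions about this difference. First, for which weights is recovery possible at all? The answer is a partition condition on the weights, and it is the same in the Euclidean plane as in general metrics. Second, how likely is recovery on well-clustered data? We compute the limit of this probability and show that sorting keeps it below one, however far apart the clusters are.

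## 2. Related Literature

The closest work is that of Blanco, Laborda and Martínez-Antón (2025). They consider the formulation of Blanco et al. (2014), whose LP value equals that of Ogryczak and Tamir (2003); see Marín et al. (2020). They give primal–dual conditions for recovery, which lead to their Theorem 10. For instances with pairwise distinct distances, that theorem excludes recovery when $\lambda_1>\sum_{r\ge2}\lambda_r$, and also in the case of equality if no three points are collinear. This covers the $p$-center, the $2$-sum, and the $\gamma$-centdian with $\gamma(m-1)<1$. Its only positive statement is that the $1$-median always recovers. The authors also conjecture informally that the relaxation is tighter for weights closer to those of the $p$-median, and they study clusterability experimentally.

For constant weights, recovery on points drawn from separated balls was studied by Nellore and Ward (2015), Awasthi et al. (2015), and Del Pia and Ma (2023). The last paper proves recovery with high probability for rotation-invariant distributions on unit balls whose centers are more than $3.29$ apart. Other work on ordered objectives concerns approximation algorithms (Chakrabarty and Swamy, 2019) or new formulations (Nickel et al., 2026). We know of no earlier probabilistic recovery theorem for non-constant weights.

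Several of our tools are borrowed. The dual certificate is the contribution function of the recovery papers above, and our separation condition is modeled on Theorem 2 of Del Pia and Ma (2023). Inequality (2) below is the argument of Blanco et al. (2025), and is a form of the majority theorem of Witzgall (1964). Our constructions use the classical optimality test for a Fermat–Weber point (see Kuhn, 1973). The asymptotic analysis uses convexity in the manner of Pollard (1991), and conditioning on order statistics as in Bhattacharya (1974).

### Contribution and Organization

Section 3 fixes the notation. In Section 4 we characterize the weights that allow recovery (Theorem 3). This gives the best possible non-recovery condition in terms of $\boldsymbol\lambda$ and $p$. In Section 5 we find the limiting recovery probability for clustered random data (Theorem 6). Section 6 specializes both results. There the $2$-sum obstruction extends to all $k<3p$ with $k\le m-p$, and the centdian threshold becomes $\gamma(m-p)=1$. The conjecture, stated in terms of majorization, holds for uniform balls and fails for some other rotation-invariant densities. Section 7 lists open questions.

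## 3. The Discrete Ordered Median Problem

Let $a_1,\dots,a_m$ be distinct points of a metric space, with distances $d_{ij}$. Let $1\le p<m$ and $\lambda_1\ge\dots\ge\lambda_m\ge0$, with $\lambda_1>0$. We write $[m]=\{1,\dots,m\}$.

A *ranking* of $c\in\mathbb R^m$ is a bijection $i\mapsto r_i$ of $[m]$ such that $r_i<r_j$ whenever $c_i>c_j$. Let $\mathcal W$ be the convex hull of the permutations of $\boldsymbol\lambda$. By the rearrangement inequality, the ordered median operator is
$$
\mathrm{OM}(c)=\sum_i\lambda_{r_i}c_i=\max_{w\in\mathcal W}\langle w,c\rangle .
$$

**Definition 1** (Sorting Weights). A vector $w\in\mathcal W$ *sorts* $c$ if $\langle w,c\rangle=\mathrm{OM}(c)$. Equivalently, $w$ is a convex combination of the vectors $(\lambda_{r_i})_i$ given by the rankings of $c$.

Put $c_i(z)=\sum_jd_{ij}z_{ij}$. After its auxiliary variables are minimized out, the relaxation studied by Blanco et al. (2025) reads
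$$
\min\Big\{\mathrm{OM}(c(z)):\ \sum_jz_{ij}=1,\quad 0\le z_{ij}\le y_j\le1,\quad \sum_jy_j=p\Big\}.\tag{LP}
$$
An integral solution consists of $p$ centers and their clusters. Since $\mathrm{OM}$ is monotone, we only consider solutions in which each center belongs to its own cluster.

**Definition 2** (Integrality Recovery). An instance *recovers* if (LP) has an integral optimal solution.

Following the same paper, an instance is *free of equidistance* if the numbers $d_{ij}$, $i<j$, are pairwise distinct. We say that it is in *general position* if, in addition, all triangle inequalities between three distinct points are strict. In Euclidean space, the extra condition means that no three points are collinear.

## 4. Integrality Recovery in the DOMP

We first give optimality conditions in the form that we need, and then characterize the weights for which they can be met.

### 4.1. Primal–Dual Certificates

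The next two lemmas are variants of Theorems 4 and 9 of Blanco et al. (2025). A point $j\in\Gamma$ is a *$w$-medoid* of $\Gamma\subseteq[m]$ if it minimizes $i\mapsto\sum_{t\in\Gamma}w_td_{ti}$ over $\Gamma$.

**Lemma 1.** *Suppose that an integral solution with cost vector $\bar c$ is optimal to (LP). Then there is a $w$ sorting $\bar c$ such that every center is a $w$-medoid of its cluster and every cluster has positive total weight.*

*Proof.* The minimax theorem gives $w\in\mathcal W$ such that $\langle w,c(z)\rangle\ge\mathrm{OM}(\bar c)$ for all feasible $(y,z)$. Hence $w$ sorts $\bar c$, and the given solution minimizes $\langle w,c(z)\rangle$. Moving a center within its cluster cannot decrease this value, which is the medoid property.

Since $\mathrm{OM}(\bar c)>0$, some $i$ has $w_i\bar c_i>0$. If a cluster had weight zero, we could close its center, open $i$, and assign to $i$ both that cluster and $i$ itself. This would decrease $\langle w,c(z)\rangle$. ∎

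**Lemma 2.** *Let $w$ sort the cost vector $\bar c$ of an integral solution. Suppose that $T\in\mathbb R^m$ and $\theta\in\mathbb R$ satisfy*
$$
\sum_iw_i(T_i-\bar c_i)=p\theta,\qquad \sum_iw_i(T_i-d_{ij})_+\le\theta\quad\forall j\in[m].\tag{1}
$$
*Then the solution is optimal to (LP).*

*Proof.* Since $d_{ij}\ge T_i-(T_i-d_{ij})_+$, every feasible $(y,z)$ satisfies
$$
\mathrm{OM}(c(z))\ge\langle w,c(z)\rangle\ge\langle w,T\rangle-\sum_jy_j\sum_iw_i(T_i-d_{ij})_+\ge\langle w,T\rangle-p\theta=\mathrm{OM}(\bar c).\qquad∎
$$

### 4.2. Admissible Weights

Let $q=m-p$. A set $I\subseteq[m]$ is *balanced* if $0<2\max_{r\in I}\lambda_r\le\sum_{r\in I}\lambda_r$. It is *strictly balanced* if the last inequality is strict.

**Definition 3** (Admissible Weights). The vector $\boldsymbol\lambda$ is *admissible* for $p$ if one of the following holds.

- **(A)** $\lambda_{q+1}=0$, and $[q]$ can be partitioned into $p$ balanced sets.
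- **(B)** $\lambda_{q+1}>0$, and $[q+1]$ is balanced. If $p\ge2$ and $\lambda_{q+2}=0$, it must be strictly balanced.

It is *strictly admissible* if (A) or (B) holds with strictly balanced sets.

**Theorem 3.**

1. *The following are equivalent: (a) $\boldsymbol\lambda$ is admissible; (b) some free-of-equidistance metric instance recovers; (c) some free-of-equidistance instance in the Euclidean plane recovers.*
2. *If $q\ge2$ and $n\ge2$, the following are equivalent: (a) $\boldsymbol\lambda$ is strictly admissible; (b) some metric instance in general position recovers; (c) the Euclidean instances that recover contain a nonempty open subset of $(\mathbb R^n)^m$.*

*Proof.* In both parts (c) implies (b), in the second because instances in general position are dense.

*(b) implies (a).* Take an integral optimum and $w$ as in Lemma 1. The $q$ non-centers have distinct positive costs, so they carry the weights $\lambda_1,\dots,\lambda_q$. The weights of the centers form a convex combination of permutations of $(\lambda_{q+1},\dots,\lambda_m)$. Let $i$ be a non-center in a cluster $\Gamma$ with center $j$. The medoid property and the triangle inequality give
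$$
w_id_{ij}\le\sum_{t\in\Gamma\setminus\{i\}}w_t(d_{ti}-d_{tj})\le d_{ij}\sum_{t\in\Gamma\setminus\{i\}}w_t.\tag{2}
$$
In general position, the last inequality is strict unless $w$ vanishes on $\Gamma\setminus\{i,j\}$.

Suppose that $\lambda_{q+1}=0$. The centers have weight zero, so every cluster contains a non-center of positive weight. Applying (2) to a heaviest one shows that the ranks of the non-centers of the cluster form a balanced set. It also shows that $w$ does not vanish on $\Gamma\setminus\{i,j\}$. In general position the set is therefore strictly balanced.

Suppose that $\lambda_{q+1}>0$. For the point $i$ of rank one, (2) gives
$$
\lambda_1\le\sum_{t\in\Gamma\setminus\{i\}}w_t\le\lambda_2+\dots+\lambda_{q+1}.
$$
If $p\ge2$ and $\lambda_{q+2}=0$, the right side is the total weight of all points other than $i$. The second inequality is then strict, because another cluster has positive weight. In general position, either the first inequality is strict or $\lambda_1\le w_j\le\lambda_{q+1}$. If $q\ge2$, both alternatives make $[q+1]$ strictly balanced.

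*(a) implies (c).* We first choose the clusters and the weights. The non-center of rank $r$ gets weight $\lambda_r$. In case (A), each set of the partition forms a cluster, together with a center of weight zero. In case (B), all non-centers share one center of weight $\lambda_{q+1}$. The other centers, if any, are singletons whose weight is the mean of $\lambda_{q+2},\dots,\lambda_m$. If that mean is zero, we move all $p$ center weights slightly toward their average, which preserves strict balance.

Now every cluster $\Gamma$ has total weight $W_\Gamma>0$. In a cluster that is not a singleton, every weight is at most $W_\Gamma/2$. In part 2, every such weight is less than $W_\Gamma/2$.

The weights of such a cluster are the side lengths of a closed polygon. That is, there are unit vectors $u_t\in\mathbb R^2$ with $\sum_{t\in\Gamma}w_tu_t=0$. To see this, take the first term at which the partial sums reach $W_\Gamma/2$. This term, the sum of the earlier terms, and the sum of the later terms are the sides of a possibly flat triangle.

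In part 2 we can also arrange that the $u_t$ with $w_t>0$ are not all parallel. Indeed, if the triangle is flat, the weights split into two halves of equal sum, each with at least two positive terms. Bending each half once gives a thin quadrilateral.

Choose radii $1>s_1>\dots>s_q>0$ for the non-centers in order of rank, and radius $0$ for the centers. Place $t\in\Gamma$ at $o_\Gamma+s_tu_t$, where $o_\Gamma\in\mathbb R^2$. Then $w$ sorts the cost vector $\bar c$. For a non-singleton cluster and any $\zeta\in\mathbb R^2$,
$$
\sum_{t\in\Gamma}w_t|s_tu_t-\zeta|\ge\sum_{t\in\Gamma}w_t(s_t-\langle\zeta,u_t\rangle)=\sum_{t\in\Gamma}w_ts_t.\tag{3}
$$
So every center is a $w$-medoid. Equality in (3) forces $\zeta\in\mathbb Ru_t$ whenever $w_t>0$. Thus in part 2 the medoids are unique.

Set $\theta=2\sum_r\lambda_r$ and, for $i\in\Gamma$,
$$
T_i=\Big(\theta+\sum_{t\in\Gamma}w_t\bar c_t\Big)\Big/W_\Gamma .
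$$
Then $2\le T_i\le L:=1+\theta/\min_\Gamma W_\Gamma$. Take the points $o_\Gamma$ more than $L+2$ apart. For $j\in\Gamma$, the second sum in (1) equals $\sum_{i\in\Gamma}w_i(T_i-d_{ij})$, which is at most $\theta$ by the medoid property. Lemma 2 gives recovery.

The squared distances are polynomials in the variables $o_\Gamma$ and $s_1,\dots,s_q$. These polynomials are pairwise distinct, since the variables occurring in each one determine its pair of points. A generic choice is therefore free of equidistance, which proves part 1.

For part 2, embed the plane in $\mathbb R^n$. The order of the radii, the bounds on radii and separations, and the uniqueness of the medoids are all strict inequalities. They survive small perturbations of the points, and so does the application of Lemma 2. ∎

**Remark 1.** Part 2 needs the restriction on $q$. Two points with $p=1$ and $\boldsymbol\lambda=(1,1)$ always recover, although these weights are not strictly admissible.

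## 5. Integrality Recovery for Clustered Random Data

Theorem 3 tells us when recovery can occur. We now compute how often it occurs. Throughout this section, $n\ge2$ and $p$ are fixed, and $m\to\infty$.

### 5.1. The Data Model

Let $K_1,\dots,K_p\subset\mathbb R^n$ be disjoint compact convex sets with nonempty interiors, and let $K$ be their union. Let $f$ be a bounded probability density that vanishes outside $K$ and is continuous and positive in its interior. The points $a_1,\dots,a_m$ are independent with density $f$, and distances are Euclidean. Inside expectations, $a$ denotes one point with density $f$.

The weights follow a *profile* $\phi(s)=\nu([s,\infty))$, where $\nu$ is a finite nonzero measure on $(0,1]$. Precisely, we assume
$$
\sum_{r=1}^m|\lambda_r-\phi(r/m)|=o(m^{1-1/n}).\tag{4}
$$
Every bounded, nonnegative, non-increasing, left-continuous function on $(0,1]$, other than zero, is a profile.

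For $x=(x_1,\dots,x_p)\in\mathbb R^{np}$ and $a\in K_\ell$, let $R_x(a)=|x_\ell-a|$. Let $U_x(a)\in\mathbb R^{np}$ be its gradient in $x$. Thus block $\ell$ of $U_x(a)$ is $(x_\ell-a)/|x_\ell-a|$, and the other blocks vanish. We set $U_x(a)=0$ if $a=x_\ell$. Define
$$
G_x(t)=\mathbb P(R_x>t),\qquad t_\tau(x)=\min\{t\ge0:G_x(t)\le\tau\},\qquad \omega_x=\phi(G_x(R_x)).
$$

The population objective is $F(x)=\mathbb E[\omega_xR_x]$. Put $g(x)=\mathbb E[\omega_xU_x]$. Since $G_x(R_x)$ is uniform on $(0,1)$ for every $x$, rearrangement gives
$$
F(x')\ge\mathbb E[\omega_xR_{x'}]\ge F(x)+\langle g(x),x'-x\rangle .
$$
The map $g$ is continuous by dominated convergence. Hence $F$ is convex and differentiable, with gradient $g$. It is also coercive, so it has a minimizer $x^*$, and $g(x^*)=0$. We write $R,U,G,t_\tau,\omega$ for the objects at $x^*$.

Our first hypothesis says that every cluster carries weight.

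- **(H1)** $W_\ell:=\mathbb E[\omega\mathbf 1_{K_\ell}]>0$ for all $\ell$.

This is automatic if $p=1$ or if $\phi>0$ on $(0,1)$. It implies that $x^*_\ell$ is interior to $K_\ell$. Otherwise a separating hyperplane would show that block $\ell$ of $g(x^*)$ is nonzero. Consequently $R$ has a bounded density $\varrho$ that is positive on $(0,\max_KR)$.

For $\tau\in(0,1)$, let $\Sigma_\tau=\{a\in K:R(a)=t_\tau\}$, and let $\sigma$ denote surface measure. Call $\tau$ *regular* if $\sigma(\Sigma_\tau\cap\partial K)=0$. Since $\sigma(\partial K)<\infty$, all but countably many $\tau$ are regular.

- **(H2)** Every atom of $\nu$ in $(0,1)$ is regular.

This is automatic if $\phi$ is continuous on $(0,1)$ or if the $K_\ell$ are polytopes. We assume (4), (H1) and (H2) for the rest of the section.

**Definition 4** (Distance and Sorting Curvatures). Let $\nabla^2R(a)$ be the Hessian of $x\mapsto R_x(a)$ at $x^*$. For $a\in K_\ell$, its only nonzero block is $(\mathrm{Id}-uu^\top)/R(a)$, where $u$ is block $\ell$ of $U(a)$. Let $e_\tau=\int_{\Sigma_\tau}Uf\,d\sigma\big/\int_{\Sigma_\tau}f\,d\sigma$. We define
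$$
A=\mathbb E[\omega\,\nabla^2R],\qquad B_\tau=\int_{\Sigma_\tau}(U-e_\tau)(U-e_\tau)^\top f\,d\sigma,\qquad B=\int_{(0,1)}B_\tau\,\nu(d\tau),
$$
and $H=A+B$.

The matrix $A$ is finite, because $\mathbb E[1/R]<\infty$ when $n\ge2$. It is block diagonal, with positive definite blocks $A_1,\dots,A_p$ by (H1). Each $B_\tau$ is positive semidefinite and nonzero, and these matrices are uniformly bounded.

As we show next, $A$ is the curvature of the objective when every point keeps its weight, and $B$ is the extra curvature caused by changes of rank. The integer problem depends on $A+B$, whereas the medoid test of Lemma 1 has curvature $A$ only.

### 5.2. The Local Limit

Let $\varepsilon=m^{-1/n}$, which is the spacing of the sample near $x^*_\ell$. We write $c(x)=(R_x(a_i))_{i\in[m]}$.

**Lemma 4.** *There is a bounded function $\psi$ with $\mathbb E\psi=0$ such that the following holds with $Z_m=(m\varepsilon)^{-1}\sum_i\psi(a_i)$. For fixed $h\in\mathbb R^{np}$, let $x=x^*+\varepsilon h$ and let $(r_i)$ be the almost surely unique ranking of $c(x)$. Then*
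$$
s_m(h):=\frac1{m\varepsilon}\sum_i\lambda_{r_i}U_x(a_i)=Z_m+Hh+o_{\mathbb P}(1).
$$

*Proof.* By (4), we may replace $\lambda_{r_i}$ by $\phi(r_i/m)=\int\mathbf 1\{r_i\le\tau m\}\,\nu(d\tau)$. For fixed $\tau$, put
$$
J_i=\mathbf 1\{r_i\le\tau m\},\qquad\chi_x=\mathbf 1\{R_x\ge t_\tau(x)\},\qquad\chi=\chi_{x^*},\qquad g_\tau(x)=\mathbb E[\chi_xU_x].
$$
Then $\mathbb E\chi_x=\tau$ and $\int\chi_x\,\nu(d\tau)=\omega_x$. Set $e_1=0$, $B_1=0$, and $\psi_\tau=\chi(U-e_\tau)-\mathbb E[\chi(U-e_\tau)]$.

We claim that, for regular $\tau$ and for $\tau=1$,
$$
\varepsilon^{-1}\big(g_\tau(x)-g_\tau(x^*)\big)\to\big(\mathbb E[\chi\nabla^2R]+B_\tau\big)h,\tag{5}
$$
$$
\sqrt m\ \mathbb E\Big|\frac1m\sum_iJ_iU_x(a_i)-g_\tau(x)-\frac1m\sum_i\psi_\tau(a_i)\Big|\to0,\tag{6}
$$
and that both left sides are bounded uniformly in $\tau$ and $m$. Since $g(x^*)=0$ and $m^{-1/2}\le\varepsilon$, integration against $\nu$ then proves the lemma with $\psi=\int\psi_\tau\,\nu(d\tau)$. For $\tau=1$ all the indicators equal one, so the terms below that involve their differences vanish.

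*Proof of (5).* Write
$$
g_\tau(x)-g_\tau(x^*)=\mathbb E[\chi_x(U_x-U)]+\mathbb E[(\chi_x-\chi)U].
$$
Since $|R_x-R|\le\varepsilon|h|$, we have $t_\tau(x)=t_\tau+\varepsilon b_m$ with $|b_m|\le|h|$. Thus $\chi_x\ne\chi$ only where $|R-t_\tau|\le2\varepsilon|h|$. This event has probability $O(\varepsilon)$, uniformly in $\tau$. Also $|U_x-U|\le2\varepsilon|h|/R$. These two estimates give the uniform bound. By dominated convergence, the first term is $\varepsilon\,\mathbb E[\chi\nabla^2R]h+o(\varepsilon)$.

For the second term, use polar coordinates $a=x_\ell^*-ru$ in $K_\ell$. The condition $\chi_x=1$ becomes
$$
r\ge t_\tau+\varepsilon(b_m-\langle u,h_\ell\rangle)+O(\varepsilon^2).
$$
By regularity, $f\mathbf 1_{K_\ell}$ is continuous at $x_\ell^*-t_\tau u$ for almost every $u$. Hence, for $Y=1$ and for $Y=U$,
$$
\mathbb E[(\chi_x-\chi)Y]=\varepsilon\int_{\Sigma_\tau}Y\,(\langle U,h\rangle-b_m)f\,d\sigma+o(\varepsilon).
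$$
For $Y=1$ the left side is zero, so $b_m\to\langle e_\tau,h\rangle$. For $Y=U$ we then obtain $\varepsilon B_\tau h+o(\varepsilon)$.

*Proof of (6).* Write $\chi_i=\chi_x(a_i)$, $U_i=U_x(a_i)$ and $R_i=R_x(a_i)$. Then
$$
\sum_iJ_iU_i=\Big(\lfloor\tau m\rfloor e_\tau+\sum_i\chi_i(U_i-e_\tau)\Big)+\sum_i(J_i-\chi_i)(U_i-e_\tau).\tag{7}
$$
The bracket has mean $mg_\tau(x)+O(1)$. Its centered version differs from $\sum_i\psi_\tau(a_i)$ by a vector whose second moment is at most
$$
m\,\mathbb E|\chi_x(U_x-e_\tau)-\chi(U-e_\tau)|^2 .
$$
This is $o(m)$, and it is uniformly $O(m)$.

The sets $\{i:J_i=1\}$ and $\{i:\chi_i=1\}$ are nested. So the last sum in (7) involves $N=|\lfloor\tau m\rfloor-\sum_i\chi_i|$ indices, and $\mathbb EN^2\le m/4+1$. This gives the uniform bound in (6).

To obtain the limit, condition on $R_1,\dots,R_m$. This fixes the $J_i$ and the $\chi_i$. The $U_i$ are then independent with means $e(x,R_i)$, where $e(x,t)=\mathbb E[U_x\mid R_x=t]$. This function is a ratio of spherical integrals. By regularity it is continuous at $(x^*,t_\tau)$, where it equals $e_\tau$.

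If $J_i\ne\chi_i$, then $R_i$ lies between $t_\tau(x)$ and the $\lfloor\tau m\rfloor$-th largest radius. Both tend to $t_\tau$ in probability. Hence $\eta_m=\max_{J_i\ne\chi_i}|e(x,R_i)-e_\tau|$, taken to be zero if $N=0$, is at most $2$ and tends to zero in probability. The expected norm of the last sum in (7) is at most
$$
\sqrt{\mathbb EN}+\mathbb E[N\eta_m]\le O(m^{1/4})+\sqrt{\mathbb EN^2\,\mathbb E\eta_m^2}=o(\sqrt m).\qquad∎
$$

We now rescale the sample and the objective:
$$
\Pi^m_\ell=\{(a_i-x^*_\ell)/\varepsilon:a_i\in K_\ell\},\qquad \Phi_m(h)=\frac{\mathrm{OM}(c(x^*+\varepsilon h))-\mathrm{OM}(c(x^*))}{m\varepsilon^2}.
$$
For $x=x^*+\varepsilon h$ and $v\in\mathbb R^n$, the effect of moving one center while the weights $w$ stay fixed is
$$
\Psi^m_\ell(h,v;w)=\frac1{m\varepsilon^2}\sum_{a_i\in K_\ell}w_i\big(|x_\ell+\varepsilon v-a_i|-|x_\ell-a_i|\big).
$$

**Proposition 5.** *The samples for all $m$ can be realized on one probability space, together with independent $Z,\Pi_1,\dots,\Pi_p$, so that the statements below hold almost surely. Here $Z$ is a random vector and $\Pi_\ell$ is a Poisson process on $\mathbb R^n$ of intensity $f_\ell=f(x_\ell^*)$.*

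1. *$\Pi_\ell^m\to\Pi_\ell$ vaguely, as counting measures.*
2. *$\Phi_m(h)\to\langle Z,h\rangle+\frac12h^\top Hh$ locally uniformly.*
3. *Suppose that, along a subsequence, $h^m\to h$ and $w^m$ sorts $c(x^*+\varepsilon h^m)$. Then $\frac1m\sum_iw_i^m\delta_{a_i}$ converges weakly to the measure with density $\omega f$. Moreover, locally uniformly in $v$,*
$$
\Psi^m_\ell(h^m,v;w^m)\to\Psi_\ell(h,v):=\langle(Z+Hh)_\ell,v\rangle+\tfrac12v^\top A_\ell v .
$$

*Proof.* *Joint limit.* Let $\xi\in\mathbb R^{np}$, and let $\varphi_\ell\ge0$ be continuous with compact support. Since the points are independent and $\psi$ is bounded and centered,
$$
\mathbb E\exp\Big(\mathrm i\langle\xi,Z_m\rangle-\sum_\ell\sum_{b\in\Pi_\ell^m}\varphi_\ell(b)\Big)
=\Big(1-\frac{\mathbb E\langle\xi,\psi\rangle^2}{2m^2\varepsilon^2}-\frac1m\sum_\ell f_\ell\int(1-e^{-\varphi_\ell})+o(1/m)\Big)^m .
$$
The limit factorizes. Hence $(Z_m,\Pi^m_1,\dots,\Pi^m_p)$ converges in law to independent limits of the stated kind. The vector $Z$ is Gaussian if $n=2$ and zero if $n\ge3$.

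*Uniform estimates.* For $a\in K_\ell$ and $x=x^*+\varepsilon h$, let
$$
\beta(a)=|x_\ell+\varepsilon v-a|-|x_\ell-a|-\varepsilon\langle U_x(a)_\ell,v\rangle .
$$
Fix $M$. We claim that
$$
\sup\frac1m\sum_i|w_i-\omega(a_i)|\quad\text{and}\quad\sup\Big|\frac1{m\varepsilon^2}\sum_{a_i\in K_\ell}w_i\beta(a_i)-\tfrac12v^\top A_\ell v\Big|\tag{8}
$$
tend to zero in probability. The suprema are over $|h|,|v|\le M$ and all $w$ sorting $c(x)$. By convexity, it suffices to consider $w_i=\lambda_{r_i}$ for rankings $(r_i)$ of $c(x)$.

We have $0\le\beta(a)\le\min\{2\varepsilon|v|,\ \varepsilon^2|v|^2/(2|x_\ell-a|)\}$. The first bound and (4) allow us to replace $\lambda_{r_i}$ by $\phi(r_i/m)$. Using the first bound when $R(a)<2M\varepsilon$, and the second otherwise, gives
$$
\varepsilon^{-2}\beta(a)\le4M^2/R(a).\tag{9}
$$

Since $|R_x-R|\le M\varepsilon$, the Glivenko–Cantelli theorem shows that $\max_i|r_i/m-G(R(a_i))|\to0$ in probability, uniformly over $h$ and the rankings. So, for any $\eta>0$ and with probability tending to one,
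$$
|\phi(r_i/m)-\omega(a_i)|\le\mathrm{osc}_\eta(a_i)\quad\forall i,\qquad\text{where }\mathrm{osc}_\eta=\phi(G(R)-\eta)-\phi(G(R)+\eta).
$$
As $\eta\to0$, we have $\mathbb E[\mathrm{osc}_\eta(1+1/R)]\to0$ by dominated convergence. Markov's inequality now settles the first supremum. By (9), it also lets us replace $w_i$ by $\omega(a_i)$ in the second.

For $a\ne x^*_\ell$, Taylor's formula gives $\varepsilon^{-2}\beta(a)\to\frac12v^\top\nabla^2R(a)_{\ell\ell}\,v$ uniformly in $h$ and $v$. By (9), the expected supremum of the error tends to zero. The law of large numbers for $\omega\nabla^2R$ completes the proof of the claim.

*Coupling.* Collect the errors in Lemma 4 for rational $h$, the suprema (8) for integer $M$, and the bounded-Lipschitz distance between $\frac1m\sum_i\omega(a_i)\delta_{a_i}$ and $\omega f\,da$. These countably many statistics tend to zero in probability. By Skorokhod's theorem, we can realize them jointly with $(Z_m,\Pi_1^m,\dots,\Pi_p^m)$ so that everything converges almost surely. We then draw each sample from its conditional law given these statistics. This proves item 1 and the weak convergence in item 3.

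The function $\Phi_m$ is convex and $\Phi_m(0)=0$. For every $w$ sorting $c(x)$, the vector $(m\varepsilon)^{-1}\sum_iw_iU_x(a_i)$ is a subgradient of $\Phi_m$ at $h$. Hence, for rational $h$ and every integer $k\ge1$,
$$
\frac1k\sum_{j=0}^{k-1}\langle s_m(jh/k),h\rangle\le\Phi_m(h)\le\frac1k\sum_{j=1}^{k}\langle s_m(jh/k),h\rangle .
$$
Letting $m\to\infty$ and then $k\to\infty$ gives item 2 at rational points.

Finite convex functions that converge on a dense set converge locally uniformly. If the limit is differentiable, their subgradients at convergent points tend to its gradient (Rockafellar, 1970, Theorems 10.8 and 24.5). This proves item 2. It also shows that the subgradients defined by $h^m$ and $w^m$ tend to $Z+Hh$. Adding the second estimate in (8) gives item 3. ∎

### 5.3. The Recovery Probability

An integral solution is *planted* if its clusters are the sets $\{i:a_i\in K_\ell\}$.

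**Definition 5** (Separated Clusters). The clusters are *separated* if there are numbers $T_1,\dots,T_p$ with the following two properties, where $T(a)=T_\ell$ on $K_\ell$.

- $|x^*_\ell-a|<T_\ell<|x^*_{\ell'}-a|$ for all $a\in K_\ell$ and $\ell'\ne\ell$.
- The maximizers over $K$ of $C(\zeta)=\mathbb E[\omega(a)(T(a)-|\zeta-a|)_+]$ are exactly $x_1^*,\dots,x_p^*$.

**Remark 2.** This condition always holds for $p=1$, and it holds for any $p$ once the clusters are translated far enough apart. Indeed, translations do not change $W_\ell$ or $V_\ell=\mathbb E[\omega R\mathbf 1_{K_\ell}]$. Choose $\theta$ so that $T_\ell=(\theta+V_\ell)/W_\ell>\operatorname{diam}K_\ell$ for all $\ell$. If the gaps between clusters exceed $\max_\ell T_\ell$, then $C(\zeta)=W_\ell T_\ell-\mathbb E[\omega|\zeta-a|\mathbf 1_{K_\ell}]$ on $K_\ell$. This function is strictly concave, with value $\theta$ and gradient zero at $x^*_\ell$.

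**Theorem 6.** *Assume (4), (H1) and (H2), and let*
$$
\rho=\frac{\det A}{\det(A+B)}.
$$

1. *If the clusters are separated, the probability that the instance recovers converges to $\rho$.*
2. *With or without separation, the probability that some planted solution is optimal to (LP) has upper limit at most $\rho$.*
3. *We have $0<\rho\le1$, and $\rho=1$ if and only if $\phi$ is constant on $(0,1]$.*

*Proof.* Item 3 holds because $A\succ0$, $B\succeq0$, and $B=0$ exactly when $\nu((0,1))=0$.

For the other items we work in the coupling of Proposition 5. Call $h\in\Pi_1\times\dots\times\Pi_p$ *stable* if
$$
\Psi_\ell(h,b-h_\ell)\ge0\qquad\forall\ell\in[p],\ b\in\Pi_\ell .
$$
We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It computes an expected sum over tuples of distinct Poisson points by adding the tuple to the process and integrating against the intensity. Since the zero set of $\Psi_\ell(h,\cdot)$ is Lebesgue null, the formula shows that, almost surely, equality in the display occurs only for $b=h_\ell$.

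*Step 1: a stable tuple exists with probability $\rho$.* If $h\ne h'$ were both stable, then
$$
0<\sum_\ell\big(\Psi_\ell(h,h'_\ell-h_\ell)+\Psi_\ell(h',h_\ell-h'_\ell)\big)=-(h-h')^\top B(h-h')\le0 .
$$
So there is at most one stable tuple, and the probability that one exists equals their expected number.

Condition on $Z$ and put $\xi=Z+Hh$. The set $\{v:\Psi_\ell(h,v)<0\}$ is an ellipsoid of volume $\kappa_n|A_\ell^{-1/2}\xi_\ell|^n/\sqrt{\det A_\ell}$, where $\kappa_n$ is the volume of the unit ball. Stability means that its translate by $h_\ell$ contains no point of $\Pi_\ell$, for each $\ell$. The expected number of stable tuples is therefore
$$
\int_{\mathbb R^{np}}\prod_\ell f_\ell\exp\Big(-\frac{f_\ell\,\kappa_n|A_\ell^{-1/2}\xi_\ell|^n}{\sqrt{\det A_\ell}}\Big)\,dh=\frac1{\det H}\prod_\ell\det A_\ell=\rho .
$$
Here we changed variables from $h$ to $\xi$, and then to $v_\ell=A_\ell^{-1/2}\xi_\ell$, and used $\int_{\mathbb R^n}e^{-\alpha\kappa_n|v|^n}dv=1/\alpha$.

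*Step 2: if a planted solution is optimal to (LP) for infinitely many $m$, then a stable tuple exists.* Let its centers be $x^*+\varepsilon h^m$. Then $h^m$ minimizes $\Phi_m$ over $\prod_\ell\Pi^m_\ell$. By Proposition 5(1)–(2), these minimum values are bounded above.

The functions $\Phi_m$ are convex, vanish at $0$, and converge locally uniformly to a coercive function. Hence $(h^m)$ is bounded, and a subsequence converges to some $h\in\prod_\ell\Pi_\ell$.

Lemma 1 gives sorting vectors $w^m$ such that $\Psi^m_\ell(h^m,b-h^m_\ell;w^m)\ge0$ for all $b\in\Pi_\ell^m$. Every point of $\Pi_\ell$ is a limit of points of $\Pi^m_\ell$, so $h$ is stable by Proposition 5(3). Step 1 and Fatou's lemma now prove item 2.

From now on the clusters are separated. Put $\theta=\max_KC$, so that $\theta=W_\ell T_\ell-V_\ell>0$ for every $\ell$.

*Step 3: if a stable tuple $h$ exists, then the instance recovers for all large $m$.* Choose $h^m\in\prod_\ell\Pi_\ell^m$ with $h^m\to h$. Let $x^m=x^*+\varepsilon h^m$, and let $w^m$ sort $c(x^m)$.

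We first show that, for large $m$, each $x_\ell^m$ is a $w^m$-medoid of its planted cluster. Otherwise, for some $\ell$ and along a subsequence, there are points $b^m\in\Pi^m_\ell\setminus\{h_\ell^m\}$ with $\Psi^m_\ell(h^m,b^m-h_\ell^m;w^m)<0$. By convexity and coercivity, as in Step 2, these points are bounded. Let $b\in\Pi_\ell$ be a limit point. We have $b\ne h_\ell$, because $\Pi_\ell$ has no double points. Also $\Psi_\ell(h,b-h_\ell)\le0$. This contradicts stability, in which equality holds only for $b=h_\ell$.

Define $T_\ell^m$ by
$$
\frac1m\sum_{a_i\in K_\ell}w^m_i\big(T^m_\ell-|x^m_\ell-a_i|\big)=\theta .
$$
The weak convergence in Proposition 5(3) and (H1) give $T^m_\ell\to T_\ell$. Weak convergence is uniform over bounded equi-Lipschitz families, so
$$
C_m(\zeta)=\frac1m\sum_\ell\sum_{a_i\in K_\ell}w^m_i(T^m_\ell-|\zeta-a_i|)_+
$$
tends to $C(\zeta)$ uniformly on $K$.

By the first property in Definition 5, on a small fixed neighborhood of $x^*_\ell$ and for large $m$,
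$$
C_m(\zeta)=\frac1m\sum_{a_i\in K_\ell}w_i^m(T_\ell^m-|\zeta-a_i|).
$$
At the sample points in this neighborhood, the medoid property gives $C_m\le\theta$. On the rest of $K$, the function $C$ stays below $\theta$ by a fixed amount, so $C_m<\theta$ there for large $m$. Lemma 2, with $m\theta$ in place of $\theta$, gives recovery.

*Step 4: for large $m$, recovery implies that a planted solution is optimal to (LP).* Let $Q_m$ be any optimal set of centers for the integer problem. Take any convergent sequence $h^m\in\prod_\ell\Pi_\ell^m$, and define $x^m$ and $w^m$ as in Step 3. Then
$$
\frac1m\sum_iw^m_i\operatorname{dist}(a_i,Q_m)\le\frac1m\mathrm{OM}(c(x^m))\to\mathbb E[\omega R].
$$
Let $Q\subset K$ be a subsequential limit of $Q_m$, so that $|Q|\le p$. Since
$$
\operatorname{dist}(a,Q)\ge T(a)-\sum_{\zeta\in Q}(T(a)-|\zeta-a|)_+,
$$
we obtain
$$
\mathbb E[\omega R]\ge\mathbb E[\omega\operatorname{dist}(a,Q)]\ge\mathbb E[\omega R]+p\theta-\sum_{\zeta\in Q}C(\zeta).
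$$
This forces $Q=\{x_1^*,\dots,x_p^*\}$. By the first property in Definition 5, closest assignment to $Q_m$ is therefore planted for large $m$. This solution attains the integer optimum, so it is optimal to (LP) whenever the instance recovers.

By Steps 2–4, the indicator of recovery converges almost surely to the indicator that a stable tuple exists. Item 1 follows from Step 1. ∎

## 6. On Some Special Problems

We apply the two main results to the problems in the following table.

| Problem | Acronym | $\boldsymbol\lambda$ | $\nu$ |
|---|---|---|---|
| $p$-median | $\mathrm M_p$ | $(1,\dots,1)$ | $\delta_1$ |
| $p$-center | $\mathrm C_p$ | $(1,0,\dots,0)$ | none |
| $p$-$k$-sum | $\mathrm S_p^k$ | $k$ ones, then zeros | $\delta_\tau$, if $k=\lceil\tau m\rceil$ |
| $p$-$\gamma$-centdian | $\mathrm D_p^\gamma$ | $(1,\gamma,\dots,\gamma)$ | $\gamma\delta_1$, if $\gamma>0$ |

**Theorem 7.** *Let $m-p\ge2$, and consider only instances that are free of equidistance.*

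1. *If $\lambda_1>\sum_{r=2}^{m-p+1}\lambda_r$, as for $\mathrm C_p$, no instance recovers. If equality holds, no instance in general position recovers.*
2. *Let $k\le m-p$. Then $\mathrm S_p^k$ recovers on some instance if and only if $k\ge2p$, and on some instance in general position if and only if $k\ge3p$.*
3. *$\mathrm D_p^\gamma$ recovers on some instance if and only if $\gamma(m-p)\ge1$, and on some instance in general position if and only if $\gamma(m-p)>1$.*
4. *For $p=1$, every instance recovers if and only if $\boldsymbol\lambda$ is constant.*

*Proof.* A disjoint union of balanced sets is balanced, and the same holds for strictly balanced sets. So admissibility makes $[q+1]$ balanced, and strict admissibility makes it strictly balanced. Item 1 follows from Theorem 3.

Item 2 is case (A). A set is balanced exactly when it contains at least two unit weights, and strictly balanced exactly when it contains at least three. Item 3 is case (B) if $\gamma>0$, and follows from item 1 if $\gamma=0$.

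For item 4, note that $p=1$ forces $z_{ij}=y_j$. With constant weights, (LP) minimizes a linear function over a simplex, so it has an integral optimum.

If $\lambda_1>\lambda_m$, take a regular $m$-gon, and let $\bar d$ be the mean of a row of its distance matrix. The solution $y_j=1/m$ has value $\bar d\sum_r\lambda_r$. By the strict form of Chebyshev's sum inequality, every integral solution costs more. This gap persists under a small perturbation that removes all equidistances. ∎

We now turn to the *ball model*. Each point chooses one of $p$ unit balls in $\mathbb R^n$, $n\ge2$, uniformly at random. Its displacement from the center of that ball has a fixed rotation-invariant density, which is bounded, and continuous and positive in the open unit ball. Here $R$ is the length of the displacement and $\varrho$ is its density.

A profile $\phi$ *majorizes* $\tilde\phi$ if $\int_0^s\phi\ge\int_0^s\tilde\phi$ for all $s\in[0,1]$, with equality at $s=1$. The constant profile is the least element of this order, so $\tilde\phi$ is the one closer to the median.

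**Theorem 8.** *In the ball model, assume (4) and let the centers of the balls be at least $3+\ln2$ apart.*

1. *The recovery probability converges to*
$$
\rho(\phi)=\Big(1+\frac{\int_{(0,1)}\varrho(t_\tau)\,\nu(d\tau)}{(n-1)\,\mathbb E[\omega/R]}\Big)^{-np}.
$$
2. *For fixed $\gamma>0$, $\mathrm D_p^\gamma$ recovers with probability tending to one.*
3. *For the uniform density,*
$$
\rho(\phi)=\Big(\frac{n-1}{n\,\phi(0)}\int_0^1\phi(s)(1-s)^{-1/n}\,ds\Big)^{np}.
$$
*In particular, for $0<\tau\le1$ the limit for $\mathrm S_p^{\lceil\tau m\rceil}$ is $\big(1-(1-\tau)^{1-1/n}\big)^{np}$.*
4. *For the uniform density, $\rho(\phi)\le\rho(\tilde\phi)$ whenever $\phi$ majorizes $\tilde\phi$.*

*Proof.* By symmetry, $g$ vanishes at the tuple of ball centers, which we take as $x^*$. Hypothesis (H1) holds because $W_\ell=\frac1p\int_0^1\phi$, and (H2) holds because $t_\tau<1$.

We check Definition 5 with every $T_\ell$ equal to $T=1+\ln2$. The first property is clear, and on each ball the other balls contribute nothing to $C$. It remains to show that, for $0<r\le1$, $\zeta\ne0$ and $u$ uniform on the unit sphere,
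$$
\mathbb E\min\{T,|\zeta-ru|\}>r .
$$
Generate $u$ on the unit circle of a uniformly random plane through the origin. Let $\zeta'$ be the point of the unit disc of this plane that is nearest to $\zeta/r$. Almost surely $\zeta'\ne0$, and $|\zeta'-u|\le\min\{2,|\zeta/r-u|\}$. For $0<t\le2$ we have $\min\{T,t\}\ge1+\ln t$, strictly unless $t\in\{1,2\}$. By Jensen's formula, $\ln|\zeta'-u|$ has mean zero over the circle. Thus
$$
\mathbb E\min\{T,|\zeta-ru|\}\ge r\,\mathbb E\min\{T,|\zeta'-u|\}>r .
$$

Since $\mathbb E[uu^\top]=\mathrm{Id}/n$ and $e_\tau=0$, we get
$$
A=\frac{n-1}{np}\,\mathbb E[\omega/R]\,\mathrm{Id},\qquad B_\tau=\frac{\varrho(t_\tau)}{np}\,\mathrm{Id}.
$$
Theorem 6 gives item 1. Item 2 is the case $\nu=\gamma\delta_1$, for which the sum in (4) equals $1-\gamma$.

For the uniform density, $\varrho(t)=nt^{n-1}$ and $t_\tau=(1-\tau)^{1/n}$. Then $(n-1)\mathbb E[\omega/R]=n\int(1-t_\tau^{n-1})\,\nu(d\tau)$, so
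$$
\rho(\phi)^{1/(np)}=\frac1{\phi(0)}\int\big(1-(1-\tau)^{1-1/n}\big)\,\nu(d\tau).
$$
Fubini's theorem gives item 3.

Finally, majorization implies $\phi(0)\ge\tilde\phi(0)$ and $\int_s^1\phi\le\int_s^1\tilde\phi$ for all $s$. The increasing function $(1-s)^{-1/n}$ is a nonnegative mixture of indicators of intervals $[s',1]$. Hence item 4 follows from item 3. ∎

The experiments of Blanco et al. (2025) use the fractions $\tau=\frac14,\frac12,\frac34$. For uniform discs in the plane, the corresponding limits are about $0.018^p$, about $0.086^p$, and exactly $4^{-p}$.

**Remark 3** (Failure of Monotonicity). Item 4 does not extend to all rotation-invariant densities. For $\nu=\delta_\tau$ we have $\mathbb E[\omega/R]\ge\tau$, so the limit is close to one when $\varrho(t_\tau)$ is small. Modify the uniform density in a thin shell around the radius $t_{1/4}$, preserving the mass on each side, so that $\varrho(t_{1/4})$ is nearly zero. The limit for $\tau=\frac14$ is then nearly one, while the limit for $\tau=\frac34$ barely changes. The problem farther from the median now recovers more often.

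## 7. Conclusion

We have characterized the weights for which the linear relaxation of the DOMP can be exact on instances with distinct distances. We have also computed the limiting probability of exactness on separated random clusters. In that setting, the obstruction to recovery is the curvature $B$ created by changes of rank, which moving the clusters apart does not reduce.

**Future Research.** Theorem 6 requires a bounded profile and a fixed $p$. It does not cover the $k$-sum problem with $k=o(m)$. We have not optimized the constant $3+\ln2$, which exceeds the value $3.29$ known for the $p$-median. It would also be useful to know the complexity of deciding condition (A), and to find valid inequalities that restore recovery with high probability.
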